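# Exponential bounds for the cross-validation of local estimates, with applications to the single functional index model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leave-one-out cross-validation is the usual way of choosing a functional index, a semi-metric or a number of neighbours. We study it for i.i.d. observations in an arbitrary measurable space and a loss with values in $[0,1]$. We assume that the changes in the loss at a point, caused by deleting each observation in turn, add up to at most $L$. We prove that the criterion then differs from the true risk by more than $\varepsilon+L/n$ with probability at most $2\exp(-2n\varepsilon^2/(4L+1))$. Every rule based on the $k$ nearest neighbours has $L=k$, whatever the semi-metric. This removes the dimension from the exponential inequality of Devroye and Wagner, and the constant in the exponent is optimal as $k\to\infty$. For the quadratic loss and $N$ rules whose squared changes are also small enough, we obtain an oracle inequality with remainder $(L\log N/n)^{2/3}$, and this order cannot be improved in that class. The results are applied to the choice of a functional index for the conditional distribution, mode and quantiles.

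*Keywords:* Cross-validation, Single functional index, Conditional distribution, Conditional mode, Conditional quantile, Nearest neighbours, Exponential inequality.

*2020 MSC:* 62G05, 62G20, 62R10, 60E15.

## 1 Introduction

The single functional index model explains a real response $Y$ by one projection $\langle\theta,X\rangle$ of a Hilbertian variable $X$. It was introduced by Ferraty *et al.* [13]. Aït-Saïdi *et al.* [1] chose the index of the regression by cross-validation over a finite set. Mahiddine *et al.* [19] obtained rates for the conditional distribution, mode and quantiles in this model. They regard the cross-validated index as a data-driven semi-metric for the methods of Ferraty and Vieu [14], and they ask how the set of indices and the bandwidth should be chosen.

Behind these questions lies a more basic one. A criterion that is minimized over a large set must be close to the true risk with exponentially high probability. For which estimates does the leave-one-out criterion have this property?

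For rules that use only the $k$ nearest neighbours, the work of Rogers and Wagner [22] and Devroye and Wagner [11] bounds the mean squared deviation by $(6k+1)/n$. Exponential bounds for the nearest neighbour classifier are given in [11], in Devroye *et al.* [10, Chapter 24] and in Celisse and Mary-Huard [8]. They are set in $\mathbb R^d$ and involve a geometric constant that grows exponentially with $d$, so they give nothing for a general semi-metric on curves. Bax *et al.* [4] obtained a dimension-free bound of order $\sqrt{(k+\log n)/n}$, but for a different estimate of the risk.

In regression, Györfi *et al.* [16, Chapter 8] give leave-one-out oracle inequalities whose remainder is polynomial in the number of candidates. Azadkia [3] obtains the remainder $\sqrt{\log n/n}$ for the choice of $k$, with a fixed design and constants depending on the dimension. Conn and Li [9] treat $K$-fold cross-validation.

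A second line of work assumes uniform stability, meaning that no single observation can change the loss by much. See Bousquet and Elisseeff [6], Feldman and Vondrák [12], Bousquet *et al.* [7] and Nguyen-Cung and Nguyen [20]. Local estimates lack this property in general, since one neighbour can move a conditional mode by a fixed amount. Avelin and Viitasaari [2] treat a kernel estimate with a stabilized denominator under a logarithmic Sobolev inequality.

In the present work we show that it is enough to bound the *sum* of the effects of the observations. Which observations matter may depend on the sample in any way. For independent data and bounded losses, this gives a sub-Gaussian inequality with no dimension, no small-ball probability and no logarithmic factor.

The proof rests on an exact identity: the leave-one-out deviation is an average of martingales. Averaging over permutations is the device of Hoeffding [17] for $U$-statistics, and testing each observation on its predecessors is the progressive validation of Blum *et al.* [5]. The additional step here is a jackknife correction which makes progressive validation average exactly to the leave-one-out criterion. A Gaussian relative of the resulting bound is the exponential integrability of the divergence on Wiener space (Üstünel and Zakai [23]).

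The paper is organized as follows. Section 2 gives the notations and conditions. Section 3 contains the exponential inequality and its optimality. Section 4 gives uniform versions and oracle inequalities. Section 5 applies them to the single functional index model. The lemmas are proved in the Appendix.

## 2 General notations and conditions

Let $Z=(X,Y)$ have law $P$ on a measurable space $\mathcal Z$, and let $D=(Z_1,\dots,Z_n)$, $n\ge2$, be independent copies of $Z$. For $A\subset[n]=\{1,\dots,n\}$, we write $D_A$ for the subsequence indexed by $A$. A *sample* $S$ is any sequence of at most $n$ points of $\mathcal Z$, possibly empty. The sample $S^{-j}$ is $S$ without its $j$th entry.

The letter $C$ denotes constants, absolute unless stated otherwise. All functions and suprema are assumed measurable. We write $U_n=O_{a.co.}(u_n)$ if $\sum_n\mathbb P(|U_n|>\eta u_n)<\infty$ for some $\eta>0$.

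A *rule* builds an estimate from each sample. Let $\ell(z;S)$ be the loss at $z$ of the estimate built from $S$. The risk, the cross-validation criterion and the *total influence* are

$$R(S)=\int\ell(z;S)\,dP(z),\qquad CV=\frac1n\sum_{i=1}^n\ell(Z_i;D^{-i}),$$

$$I(z;S)=\sum_j\big|\ell(z;S)-\ell(z;S^{-j})\big|.$$

Our main condition is

**(H1)** $0\le\ell(z;S)\le1$ and $I(z;S)\le L$ for all $z$ and $S$.

We also consider a quadratic setting. Let $\mathcal C$ be a closed convex subset, of diameter at most 1, of a separable Hilbert space, and let $\Phi$ take values in $\mathcal C$. A rule $f(x;S)\in\mathcal C$ estimates $r(x)=\mathbb E[\Phi(Y)\mid X=x]$, and we put

$$\ell(z;S)=\|\Phi(y)-f(x;S)\|^2,\qquad \mathrm{ISE}(S)=\int\|f(x;S)-r(x)\|^2\,dP(z).$$

Then $R(S)-\mathrm{ISE}(S)$ is a constant that does not depend on the rule. The conditional distribution function is the case $\Phi(y)=\mathbf 1\{y\le\cdot\}\in L^2(\nu)$, where $\nu$ is a fixed probability measure on $\mathbb R$. In the quadratic setting we use

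**(H2)** $\sum_j\|f(x;S)-f(x;S^{-j})\|\le L$ and $\sum_j\|f(x;S)-f(x;S^{-j})\|^2\le J$ for all $x$ and $S$.

The loss is 2-Lipschitz in $f$, so (H2) implies (H1) with $2L$ in place of $L$.

Given a semi-metric, order the entries of $S$ by their distance to $x$, breaking ties by position. Write $Y_{(1)},Y_{(2)},\dots$ for the ordered responses, and put $Y_{(l)}=0$ when $l$ exceeds the length of $S$. A rule is *$k$-local* if its value at $x$ depends only on $x$ and on the first $k$ entries in this order (on all entries, if there are fewer than $k$).

**Lemma 2.1.** *For every semi-metric and every weight function $K\ge0$:*

*(i) a $k$-local rule with a loss in $[0,1]$ satisfies (H1) with $L=k$;*

*(ii) the rule $k^{-1}\sum_{l\le k}\Phi(Y_{(l)})$ satisfies (H2) with $L=1$ and $J=1/k$;*

*(iii) the rule $\sum_jK(x,X_j)\Phi(Y_j)/\sum_jK(x,X_j)$, set to $\Phi(0)$ when the denominator vanishes, satisfies (H2) with $L=J=1$.*

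**Comments on the assumptions**

Conditions (H1) and (H2) concern the rule and impose nothing on $P$.

Uniform stability with constant $\beta$ implies (H1) with $L=n\beta$. We do not claim to improve the bound of [20] in that smaller class.

A bound on the mean of $I$ would not suffice. Let $Z$ be uniform on the integers modulo $n$, and let $\ell(z;S)$ be the indicator that $z$ and the entries of $S$ sum to zero. Then $\mathbb EI\le2$ and $R=1/n$, but $CV=1$ with probability $1/n$.

## 3 Pointwise exponential inequality

In this section the rule is fixed.

### 3.1 The upper bound

**Theorem 3.1.** *Under (H1), for every law $P$ and every $\varepsilon>0$,*

$$\mathbb P\Big(|CV-R(D)|>\varepsilon+\frac Ln\Big)\le2\exp\Big(-\frac{2n\varepsilon^2}{4L+1}\Big).\tag{3.1}$$

*In particular, (3.1) holds with $L=k$ for every $k$-local rule with a loss in $[0,1]$, in every semi-metric space.*

For $L=0$ this is Hoeffding's inequality.

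*Proof.* Put $\bar R=n^{-1}\sum_iR(D^{-i})$. We start from the decomposition

$$CV-R(D)=(CV-\bar R)+(\bar R-R(D)).$$

The second term satisfies

$$|\bar R-R(D)|\le\frac1n\int I(z;D)\,dP(z)\le\frac Ln.\tag{3.2}$$

The first term is treated by two lemmas. For a permutation $\pi$ of $[n]$ and $0\le m<n$, put $A_m=\{\pi(1),\dots,\pi(m)\}$ and $i_m=\pi(m+1)$. Let $\mathbb E_\pi$ be the average over all permutations. We use the convention $0/0=0$.

**Lemma 3.1.** *Let $g(i,A)$ be real numbers, defined for $A\subset[n]$ and $i\in[n]\setminus A$. Let $B_0,\dots,B_n$ be real numbers with $B_0=0$ and $B_n=1$. Then*

$$\frac1n\sum_{i=1}^ng(i,[n]\setminus\{i\})=\mathbb E_\pi\sum_{m=0}^{n-1}\Big\{(B_{m+1}-B_m)\,g(i_m,A_m)+\frac{B_m}m\sum_{j\in A_m}\big[g(i_m,A_m)-g(i_m,A_m\setminus\{j\})\big]\Big\}.$$

**Lemma 3.2.** *Let $B_m=(m/n)^{2L+1}$ and $c_m=B_{m+1}-B_m+2LB_m/m$. Then $\sum_{m=0}^{n-1}c_m^2\le(4L+1)/n$.*

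Take the weights of Lemma 3.2 and define

$$\varphi_m(z)=(B_{m+1}-B_m)\,\ell(z;D_{A_m})+\frac{B_m}m\sum_{j\in A_m}\big[\ell(z;D_{A_m})-\ell(z;D_{A_m\setminus\{j\}})\big].\tag{3.3}$$

Lemma 3.1, applied to $g(i,A)=\ell(Z_i;D_A)-R(D_A)$, gives

$$CV-\bar R=\mathbb E_\pi M_\pi,\qquad M_\pi=\sum_{m=0}^{n-1}\Big[\varphi_m(Z_{i_m})-\int\varphi_m\,dP\Big].\tag{3.4}$$

Fix $\pi$. The function $\varphi_m$ depends only on $Z_{\pi(1)},\dots,Z_{\pi(m)}$, and $Z_{i_m}$ is independent of these variables. Hence $M_\pi$ is a sum of martingale differences.

By (H1), $\varphi_m$ takes its values in an interval of length $c_m$. Jensen's inequality and Hoeffding's lemma [17], applied to each difference in turn, give for all real $\lambda$

$$\mathbb Ee^{\lambda(CV-\bar R)}\le\mathbb E_\pi\mathbb Ee^{\lambda M_\pi}\le\exp\Big(\frac{\lambda^2}8\sum_mc_m^2\Big)\le\exp\Big(\frac{\lambda^2(4L+1)}{8n}\Big).$$

Markov's inequality with $\lambda=\pm4n\varepsilon/(4L+1)$, together with (3.2), proves (3.1). □

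The representation (3.4) also covers rules whose total influence is only bounded in moments. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Corollary 3.1.** *Let $0\le\ell\le1$ and $p\ge2$. Suppose that $\|I(Z;D_{[m]})\|_p\le L$ for all $m\le n$, where $Z$ is independent of $D$. Then*

$$\|CV-R(D)\|_p\le\sqrt{\frac{(p-1)(4L+1)}n}+\frac Ln.$$

### 3.2 Optimality of the constant

**Theorem 3.2.** *For each $k\ge2$ there are a $k$-local rule on the real line with a $0$–$1$ loss, and laws $P_n$, such that $\sqrt n\,(CV-R(D))$ converges in distribution to $\mathcal N(0,v_k)$ along a sequence of values of $n$. Moreover $v_k/k\to1$ as $k\to\infty$.*

*Consequently, suppose that the right side of (3.1) can be replaced by $C_k\exp(-\kappa_kn\varepsilon^2)$ for all $k$-local rules. Then $\kappa_k\le(1+o(1))\,2/(4k+1)$.*

*Proof.* Let $\tau=\lceil k-k^{2/3}\rceil$ and $n=\tau M$. Let $X$ be uniform on $\{1,\dots,M\}$ and let $Y=0$. The rule predicts the parity of the number of the $k$ nearest observations that are located exactly at $x$.

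Let $N_x$ be the number of observations at $x$. Put

$$s(N)=\mathbf 1\{\min(N,k)\text{ is odd}\}-\tfrac12,\qquad\psi(N)=Ns(N-1)-\tau s(N).$$

Then $n(CV-R(D))=\sum_x\psi(N_x)$.

Let $\xi$ be Poisson with mean $\tau$. We use the central limit theorem for multinomial counts (Holst [18]). For $\psi$ of at most exponential growth, it states that $M^{-1/2}\sum_x[\psi(N_x)-\mathbb E\psi(\xi)]$ is asymptotically centred normal with variance $\operatorname{Var}\psi(\xi)-\operatorname{Cov}(\psi(\xi),\xi)^2/\tau$.

The identity $\mathbb E[\xi u(\xi)]=\tau\,\mathbb Eu(\xi+1)$ gives $\mathbb E\psi(\xi)=0$ and $\operatorname{Cov}(\psi(\xi),\xi)=\tau\,\mathbb Es(\xi)$. Also $|\psi(N)|=(N+\tau)/2$ for $N\le k$. Therefore

$$v_k\ge\frac{\mathbb E[(\xi+\tau)^2\mathbf 1\{\xi\le k\}]}{4\tau}-\frac14 .$$

As $k\to\infty$, we have $\xi/k\to1$ in probability and $\mathbb P(\xi\le k)\to1$. Thus $\liminf v_k/k\ge1$.

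Finally, take $\varepsilon=u/\sqrt n$ in a bound of the stated form, and let $n\to\infty$ and then $u\to\infty$. This gives $\kappa_k\le1/(2v_k)$. Applied to (3.1) itself, it gives $v_k\le k+1/4$. □

## 4 Uniform inequalities and selection

We now consider a family of rules indexed by $q\in Q$. We write $CV_q$, $R_q=R_q(D)$ and $\mathrm{ISE}_q=\mathrm{ISE}_q(D)$. Let $\hat q$ be any choice with $CV_{\hat q}\le\inf_qCV_q+1/n$.

### 4.1 General losses

Let $N(\gamma)$ be the smallest integer with the following property. Given any $2n$ points of $\mathcal Z$, there are $N(\gamma)$ losses satisfying (H1) such that each $\ell_q$ is within $\gamma$ of one of them, uniformly over the pairs $(z;S)$ formed from these points.

**Theorem 4.1.** *Suppose that every $\ell_q$ satisfies (H1). For $\gamma\ge0$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\sup_q|CV_q-R_q|\le2\gamma+\frac Ln+\sqrt{\frac{2(4L+1)\,(t+\log(2N(\gamma)))}n}.$$

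*On this event, $R_{\hat q}-\inf_qR_q$ is at most twice the right side plus $1/n$.*

*Proof.* We use a ghost sample. Let $W_i^+,W_i^-$, $i\le n$, be independent with law $P$, and let $\sigma_i$ be independent uniform signs. Put $Z_i=W_i^{\sigma_i}$ and $Z_i'=W_i^{-\sigma_i}$. Write $\mathbb E_\sigma$ for the expectation given the $W$'s. For a loss $\ell$, set

$$U(\ell)=\frac1n\sum_i\big[\ell(Z_i;D^{-i})-\ell(Z_i';D^{-i})\big].$$

Then $\mathbb E[U(\ell)\mid D]=CV-\bar R$. Lemma 3.1 gives

$$U(\ell)=\mathbb E_\pi\sum_m\sigma_{i_m}\big[\varphi_m(W_{i_m}^+)-\varphi_m(W_{i_m}^-)\big].\tag{4.1}$$

Given $\pi$ and the $W$'s, the $m$th bracket depends only on the signs indexed by $A_m$. With the weights of Lemma 3.2, its absolute value is at most $c_m$. Hence

$$\mathbb E_\sigma e^{\lambda U(\ell)}\le\exp\big(\lambda^2(4L+1)/(2n)\big).$$

Replacing $\ell_q$ by its approximation on the $2n$ points $W_i^\pm$ changes $U(\ell_q)$ by at most $2\gamma$. By Jensen's inequality, for $\lambda>0$,

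$$\mathbb E\exp\Big(\lambda\sup_q|CV_q-\bar R_q|\Big)\le\mathbb E\exp\Big(\lambda\sup_q|U(\ell_q)|\Big)\le2N(\gamma)\exp\Big(2\lambda\gamma+\frac{\lambda^2(4L+1)}{2n}\Big).$$

Markov's inequality and (3.2) give the first assertion. The second follows from the definition of $\hat q$. □

### 4.2 The quadratic loss

Let $N$ be the largest number of distinct restrictions of the rules $f_q$ to the pairs $(x;S)$ formed from $2n$ given points. In particular $N\le\operatorname{card}Q$. Put $CV^*=n^{-1}\sum_i\|\Phi(Y_i)-r(X_i)\|^2$.

**Theorem 4.2.** *Suppose that every $f_q$ satisfies (H2), with $L\ge1$. Let $0<\delta\le1$, $t>0$ and $T=t+\log(2N)$, and put*

$$\Delta=\frac1\delta\Big(\frac{LT}n\Big)^{2/3}+\sqrt{\frac{JT}n}.$$

*With probability at least $1-e^{-t}$,*

$$\mathrm{ISE}_{\hat q}\le(1+\delta)\inf_q\mathrm{ISE}_q+C\Delta .$$

*If $J\le L(LT/n)^{1/3}$, then $\Delta\le2\delta^{-1}(LT/n)^{2/3}$.*

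*Proof.* We show that, with the stated probability,

$$|CV_q-CV^*-\mathrm{ISE}_q|\le\delta\,\mathrm{ISE}_q+C\Delta\qquad\text{for all }q.\tag{4.2}$$

The theorem follows by using (4.2) with $\delta/3$ in place of $\delta$. The left side of (4.2) is at most 2, so we may assume $LT\le n$.

For a rule $f$, let

$$\tilde\ell(z;S)=\ell(z;S)-\|\Phi(y)-r(x)\|^2,\qquad V=\frac1n\sum_i\|f(X_i';D^{-i})-r(X_i')\|^2 .$$

The proof relies on the following intermediate result.

**Lemma 4.1.** *Let $f$ satisfy (H2) with $L\ge1$. Let $p$ be an integer with $1\le p\le n/(2L)$, and let $|\lambda|\le p/24$. Then*

$$\mathbb E_\sigma\exp\Big\{\lambda U(\tilde\ell)-8\lambda^2\Big(\frac{24V}p+\frac{128pL^2}{n^2}+\frac{48J}n\Big)\Big\}\le1 .$$

Put $E_q=n^{-1}\sum_i\mathrm{ISE}_q(D^{-i})$. Given $D$, the means of $U(\tilde\ell_q)$ and $V_q$ are $CV_q-CV^*-E_q$ and $E_q$.

Take $\lambda=\pm\delta p/192$. Sum the bound of Lemma 4.1 over both signs and over the at most $N$ restrictions to the points $W_i^\pm$. Then apply Jensen's inequality given $D$, and Markov's inequality. With probability at least $1-e^{-t}$ we obtain, for all $q$,

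$$|CV_q-CV^*-E_q|\le\delta E_q+C\Big(\frac{\delta p^2L^2}{n^2}+\frac{\delta pJ}n+\frac T{\delta p}\Big).\tag{4.3}$$

Let

$$p^*=\min\Big\{\Big(\frac{Tn^2}{\delta^2L^2}\Big)^{1/3},\ \frac1\delta\sqrt{\frac{Tn}J},\ \frac n{2L}\Big\}.$$

Since $LT\le n$, we have $T/(\delta p^*)\le2\Delta$. If $p^*<1$, then $2\Delta\ge\log2$ and (4.2) is trivial.

Otherwise take $p=\lfloor p^*\rfloor$. Each of the three terms in the bracket of (4.3) is then at most $T/(\delta p)\le4\Delta$. Finally $|E_q-\mathrm{ISE}_q|\le2L/n\le C\Delta$ by (3.2). This proves (4.2). □

Selection on a separate test sample has a remainder of order $\log N/n$ [16, Chapter 7]. The next result shows that leave-one-out selection does not achieve this under (H2), even among three rules.

**Theorem 4.3.** *Let $L\ge1$ and let $T\ge1$ be an integer with $LT\le n/4$. There are a law $P$ and $2^T+1$ rules satisfying (H2) with $J=L(LT/n)^{1/3}$, such that $\min_q\mathrm{ISE}_q=0$ and, with probability at least $1/128$, every minimizer of $CV_q$ satisfies*

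$$\mathrm{ISE}_q\ge\frac1{162}\Big(\frac{LT}n\Big)^{2/3}.$$

*Proof.* Put

$$\rho=(LT/n)^{1/3},\qquad a=\rho/9,\qquad K=\lfloor L/(2a)\rfloor,\qquad b=\lceil2n/(KT)\rceil .$$

Since $\rho<2/3$, we have $K\ge L/(4a)$, $KT\le2n$ and $b\le4n/(KT)$.

Let $X$ be uniform on $bT$ points, divided into $T$ groups of size $b$. Let $Y$ be an independent fair coin with values in $\{0,1\}$. Take $\Phi(y)=y$, so that $r=1/2$, and put $\xi_j=2Y_j-1$.

The family consists of the constant rule $1/2$ and the rules

$$f_s(x;S)=\frac12+a\,s_{g(x)}\,\mathbf 1\{N_x(S)<K\}\prod_{j:X_j=x}\xi_j,\qquad s\in\{-1,1\}^T.$$

Here $g(x)$ is the group of $x$, and $N_x(S)$ is the number of entries of $S$ at $x$. At most $K$ deletions change $f_s(x;S)$, each by at most $2a$. As $2aK\le L$ and $4a^2K\le L\rho$, condition (H2) holds.

Write $N_x=N_x(D)$. At most $n/K\le bT/2$ points have $N_x\ge K$. Hence $\mathrm{ISE}_s\ge a^2/2=\rho^2/162$ for every $s$. The constant rule has zero error and criterion $CV^*$. It remains to show that some $f_s$ has a smaller criterion.

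Expanding the square gives

$$CV_s-CV^*\le a^2-\frac an\sum_gs_gG_g,\qquad G_g=\sum_{x\in g}N_x\mathbf 1\{N_x\le K\}\prod_{j:X_j=x}\xi_j .$$

It is therefore enough that $G=\sum_g|G_g|$ exceed $na$.

Given the $X_i$, the products at the occupied points are independent uniform signs. Also $\mathbb P(N_{X_1}\le K)\ge1/2$ by Markov's inequality. Khintchine's inequality, with constant $1/\sqrt2$, and the Cauchy–Schwarz inequality give

$$\mathbb EG\ge\frac{n\,\mathbb P(N_{X_1}\le K)}{\sqrt{2b}}\ge\sqrt{\frac{nKT}{32}},\qquad\mathbb EG^2\le T\sum_g\mathbb EG_g^2\le nKT .$$

By the Paley–Zygmund inequality, $G\ge\mathbb EG/2$ with probability at least $1/128$. On this event $G/n\ge\sqrt{KT/(128n)}\ge\rho\sqrt{9/512}>a$. □

**Remark 4.1.** Theorem 4.3 concerns the worst family satisfying (H2). Particular families may do better. We do not know whether the term in $J$ is needed in Theorem 4.2.

## 5 Applications

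In this section $X$ takes values in a separable Hilbert space $\mathcal H$, and the index $\theta$ defines the semi-metric $d_\theta(x,x')=|\langle\theta,x-x'\rangle|$. The single-index model is not assumed to be true unless this is stated. For the mode and the quantiles we use nearest neighbour bandwidths in place of the fixed bandwidths of [19], so that the rules are $k$-local.

### 5.1 The conditional mode and the conditional distribution

Let $\Theta_d$ be the whole unit sphere of a subspace of $\mathcal H$ of dimension $d=d_n$. Let $H'$ be a continuous kernel and $\mathcal S_{\mathbb R}$ a compact set. Ordering the observations by $d_\theta$, define

$$\widehat M_{\theta,k,h}(x)=\operatorname*{arg\,max}_{y\in\mathcal S_{\mathbb R}}\sum_{l\le k}H'\Big(\frac{y-Y_{(l)}}h\Big),\qquad\widehat F_{\theta,k}(y\mid x)=\frac1k\sum_{l\le k}\mathbf 1\{Y_{(l)}\le y\}.$$

We take the smallest maximizer. The mode may be judged by any loss in $[0,1]$ that depends on $y$ and $\widehat M(x)$. An example is $\mathbf 1\{|y-\widehat M(x)|>w\}$, whose risk is the probability that the forecast interval misses the response.

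**Lemma 5.1.** *Let $x_1,\dots,x_{2n}\in\mathcal H$. As $\theta$ runs over $\Theta_d$, the array of the signs of $d_\theta(x_l,x_i)-d_\theta(x_l,x_j)$ takes at most $(4n)^{3d}$ values.*

**Theorem 5.1.** *The following hold for every law of $(X,Y)$.*

*(i) For the mode, let $q=(\theta,k,h)$ range over $\theta\in\Theta_d$, $k\le k_n\le n$ and at most $n$ values of $h$. Then*

$$R_{\hat q}-\inf_qR_q=O_{a.co.}\Big(\sqrt{\frac{k_nd\log n}n}\Big).$$

*(ii) For the distribution function, let $q=(\theta,k)$ range over $\theta\in\Theta_d$ and $1\le k\le n$. Then*

$$\mathrm{ISE}_{\hat q}-\inf_q\mathrm{ISE}_q=O_{a.co.}\Big(\sqrt{\frac{d\log n}n}\Big).$$

*(iii) If $k$ is restricted to $n^{1/3}\le k\le n$ in (ii), then for $0<\delta\le1$, with probability at least $1-n^{-2}$,*

$$\mathrm{ISE}_{\hat q}\le(1+\delta)\inf_q\mathrm{ISE}_q+\frac C\delta\Big(\frac{d\log n}n\Big)^{2/3}.$$

*Proof.* On $2n$ given points, the rules depend on $\theta$ only through the array of Lemma 5.1. Thus $N(0)$ and $N$ are at most $n^2(4n)^{3d}$. Apply Lemma 2.1 and Theorems 4.1 and 4.2 with $t=2\log n$. In (iii) we have $L=1$ and $J=n^{-1/3}$. □

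### 5.2 The conditional quantiles

Let $Y\in[0,1]$ and $0<\alpha<1$. Let $\hat t_{\theta,k}(x)$ be the $\lceil\alpha k\rceil$th smallest of $Y_{(1)},\dots,Y_{(k)}$. We use the check loss $(y-\hat t)(\alpha-\mathbf 1\{y<\hat t\})$.

This rule is $k$-local, so the bound of Theorem 5.1(i) holds for it too. The dependence on $k_n$ improves when the conditional distribution is not too flat. Assume

**(A1)** There are $c_0>0$ and $\beta\ge1$ such that, almost surely, $\mathbb P(u<Y<v\mid X)\ge c_0(v-u)^\beta$ for all $0\le u<v\le1$.

The exponent $\beta$ is a global version of the order of flatness in condition (A10) of [19].

**Theorem 5.2.** *Assume (A1). Let $\theta$ range over a fixed set of at most $n^\tau$ indices, for some $\tau\ge0$, and let $k\le k_n\le n$. Then*

$$\sup_{\theta,k}|CV_{\theta,k}-R_{\theta,k}|=O_{a.co.}\Bigg(\sqrt{\frac{k_n^{1-1/\beta}(\log n)^{1+1/\beta}}n}\Bigg).$$

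*The same rate holds for $R_{\hat q}-\inf_qR_q$. For $\beta=1$ it is $\log n/\sqrt n$, over all $k\le n$.*

*Proof.* The result follows from Corollary 3.1 and the next lemma.

**Lemma 5.2.** *Under (A1), for all $\theta$, $k\le n$, $m\le n$ and $p\ge2$,*

$$\|I(Z;D_{[m]})\|_p\le Ck^{1-1/\beta}(p+\log n)^{1/\beta},$$

*where $C$ depends only on $c_0$.*

Take $p=(\tau+3)\log n$. By Markov's inequality, each deviation exceeds $e$ times the bound of Corollary 3.1 with probability at most $n^{-\tau-3}$. There are at most $n^{\tau+1}$ candidates. The term $L/n$ in that bound is of smaller order than the stated rate. □

### 5.3 Cross-validation over the whole sphere

We finally ask whether a set of indices has to be built at all. Let $\|X\|\le1$, and consider the kernel estimate with the Laplace kernel $K(u)=e^{-|u|}$:

$$\widehat F_{\theta,h}(y\mid x)=\frac{\sum_iK(\langle\theta,x-X_i\rangle/h)\,\mathbf 1\{Y_i\le y\}}{\sum_iK(\langle\theta,x-X_i\rangle/h)}.$$

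Let $q=(\theta,h)$ range over all unit vectors of $\mathcal H$ and all $h\ge h_n$. Define

$$\omega_n=\sup_{P:\ \|X\|\le1}\ \mathbb E\sup_q|CV_q-R_q| .$$

**Theorem 5.3.** *Let $\mathcal H$ be infinite-dimensional. Then $\omega_n\to0$ if and only if $nh_n^2\to\infty$.*

*Suppose that $nh_n^2\to\infty$, that $h_n\to0$, and that the law of $Y$ given $X$ depends only on $\langle\theta_0,X\rangle$ for some unit vector $\theta_0$. Then $\mathrm{ISE}_{\hat q}\to0$ in probability.*

No smoothness and no identifiability of $\theta_0$ are required.

*Proof.* Sufficiency rests on a covering bound of perceptron type (compare Zhang [24]).

**Lemma 5.3.** *For $\gamma>0$ and $s=\lceil(\gamma h_n)^{-2}\rceil$, we have $N(8\gamma)\le\binom{4n+s}s$, with $L=2$.*

If $nh_n^2\to\infty$, then $s=o(n)$ for each fixed $\gamma$. Hence

$$\log N(8\gamma)\le s\log\big(e(4n+s)/s\big)=o(n).$$

Theorem 4.1 with $t=\log n$ gives $\limsup\omega_n\le16\gamma$, and $\gamma$ is arbitrary.

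Conversely, suppose that $nh_n^2\le A^2$ along a subsequence. Choose $y_0<y_1$ with $v=\nu([y_0,y_1))>0$. Let $Y$ be uniform on $\{y_0,y_1\}$, and let $X$ be independent of $Y$ and uniform on $n^2$ orthonormal vectors. Every rule then has risk at least $v/4$.

With probability at least $1/2$ the $X_i$ are distinct. On this event take

$$\theta=n^{-1/2}\sum_i\xi_iX_i,\qquad h=A/\sqrt n,$$

where $\xi_i=1$ if $Y_i=y_1$ and $\xi_i=-1$ otherwise. Two observations have kernel weight 1 if their responses agree, and $w=e^{-2/A}<1$ if they differ. By the law of large numbers, on this event,

$$CV_{\theta,h}=v\Big(\frac w{1+w}\Big)^2+o_{\mathbb P}(1).$$

This limit is below $v/4$, so $\omega_n$ does not tend to zero.

For the last assertion, the first part gives $\mathrm{ISE}_{\hat q}\le\mathrm{ISE}_{\theta_0,h_n}+o_{\mathbb P}(1)$. We now use the theorem of Greblicki *et al.* [15]. For any real covariate and bounded response, the regression estimate with this kernel converges in probability at almost every point when $h_n\to0$ and $nh_n\to\infty$. Apply it to $\langle\theta_0,X\rangle$ and $\mathbf 1\{Y\le y\}$ for each $y$. Dominated convergence gives $\mathbb E\,\mathrm{ISE}_{\theta_0,h_n}\to0$. □

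## 6 Appendix

**Proof of Lemma 2.1.** Deleting an entry that is not among the first $k$ leaves the first $k$ unchanged. This proves (i).

Deleting one of the first $k$ replaces one term of the average, which changes it by at most $1/k$. This proves (ii).

For (iii), let $w_j$ be the normalized weights, all zero if the denominator vanishes. Then

$$f(x;S)-f(x;S^{-j})=w_j\big(\Phi(Y_j)-f(x;S^{-j})\big).$$

This vector has norm at most $w_j$, and $\sum_jw_j\le1$. □

**Proof of Lemma 3.1.** Let $G_m$ be the average of $g(i,A)$ over all pairs with $|A|=m$ and $i\notin A$, and put $G_{-1}=0$.

For uniform $\pi$, the pair $(i_m,A_m)$ is uniform among these pairs. If $m\ge1$ and $j$ is uniform in $A_m$, then $(i_m,A_m\setminus\{j\})$ is uniform among the pairs with $|A|=m-1$. The right side of the identity is therefore

$$\sum_{m=0}^{n-1}\big[(B_{m+1}-B_m)G_m+B_m(G_m-G_{m-1})\big]=\sum_{m=0}^{n-1}\big[B_{m+1}G_m-B_mG_{m-1}\big]=G_{n-1}.$$

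This is the left side. □

**Proof of Lemma 3.2.** Put $u_m=n^{-2L-1}\int_m^{m+1}u^{2L}\,du$. Then $B_{m+1}-B_m=(2L+1)u_m$ and $B_m/m\le u_m$, so that $c_m\le(4L+1)u_m$. By the Cauchy–Schwarz inequality,

$$\sum_mc_m^2\le\frac{(4L+1)^2}{n^{4L+2}}\int_0^nu^{4L}\,du=\frac{4L+1}n.\qquad\square$$

**Proof of Corollary 3.1.** The representation (3.4) does not use (H1). After centring, the first term of (3.3) is at most $B_{m+1}-B_m$ in absolute value. After centring, the second has $L^p$ norm at most $2LB_m/m$. So the $m$th difference $d_m$ of $M_\pi$ satisfies $\|d_m\|_p\le c_m$.

For martingale differences and $p\ge2$, Rio [21] proves $\|\sum_md_m\|_p^2\le(p-1)\sum_m\|d_m\|_p^2$. Lemma 3.2 and Minkowski's inequality give $\|CV-\bar R\|_p^2\le(p-1)(4L+1)/n$. The first inequality in (3.2) gives $\|\bar R-R(D)\|_p\le L/n$. □

**Proof of Lemma 4.1.** Write $e(x;A)=f(x;D_A)-r(x)$. We have $|\tilde\ell(z;D_A)|\le\min(1,2\|e(x;A)\|)$, and the total influence of $\tilde\ell$ is at most $2L$.

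Define $\varphi_m$ by (3.3), with $\tilde\ell$ in place of $\ell$ and with the weights $B_m=(m-n+p)_+/p$. Identity (4.1) remains valid. For $m<n-p$ we have $\varphi_m=0$. For $m\ge n-p\ge n/2$,

$$|\varphi_m(z)|\le\frac1p+\frac{4L}n\le\frac3p,\qquad\varphi_m(z)^2\le\frac{8\|e(x;A_m)\|^2}{p^2}+\frac{32L^2}{n^2}.\tag{6.1}$$

*Step 1: an exponential bound.* For $|a|,|b|\le1/8$,

$$\tfrac12\big(e^{a-b-8b^2}+e^{b-a-8a^2}\big)=e^{-4(a^2+b^2)}\cosh\big((a-b)(1+4a+4b)\big)\le1 .$$

Indeed $\cosh u\le e^{u^2/2}$ and $|1+4a+4b|\le2$.

Fix $\pi$ and apply this to one sign at a time, with $a=\lambda\varphi_m(W_{i_m}^+)$ and $b=\lambda\varphi_m(W_{i_m}^-)$. Then average over $\pi$ by Jensen's inequality. By (4.1),

$$\mathbb E_\sigma\exp\Big\{\lambda U(\tilde\ell)-8\lambda^2\,\mathbb E_\pi\sum_m\varphi_m(Z'_{i_m})^2\Big\}\le1 .\tag{6.2}$$

*Step 2: the variance term.* Fix the data, an index $i$ and $m\ge n-p$. Given $i_m=i$, the set $A_m$ is obtained from $[n]\setminus\{i\}$ by fewer than $p$ successive uniform deletions. Each deletion is made from a set of size at least $n/2$.

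By (H2), each deletion changes $e(X_i';\cdot)$ by a vector whose conditional mean has norm at most $2L/n$. Its conditional second moment is at most $2J/n$. The total change is thus a drift of norm at most $2pL/n$ plus a martingale with second moment at most $2pJ/n$. Averaging over $i$,

$$\mathbb E_\pi\|e(X'_{i_m};A_m)\|^2\le3V+\frac{12p^2L^2}{n^2}+\frac{6pJ}n .$$

Insert this in (6.1) and sum over the $p$ values of $m$:

$$\mathbb E_\pi\sum_m\varphi_m(Z'_{i_m})^2\le\frac{24V}p+\frac{128pL^2}{n^2}+\frac{48J}n .$$

Together with (6.2), this proves the lemma. □

**Proof of Lemma 5.1.** The sign in question is that of $\langle\theta,x_j-x_i\rangle\langle\theta,2x_l-x_i-x_j\rangle$. The array is thus determined by the signs of at most $16n^3$ linear forms in $\theta$.

Let $F(m,d)$ be the largest number of sign vectors in $\{-,0,+\}^m$ produced by $m$ linear forms on $\mathbb R^d$. A new form splits a sign class into at most three parts, and only if its kernel meets that class. Hence $F(m,d)\le F(m-1,d)+2F(m-1,d-1)$. Since $F(0,d)=F(m,0)=1$, induction gives $F(m,d)\le(2m+1)^d$. Finally $32n^3+1\le(4n)^3$. □

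**Proof of Lemma 5.2.** The case $m=0$ is trivial. Let $\kappa=\min(k,m)$, and let $G$ be the length of the longest open subinterval of $[0,1]$ containing none of $Y_{(1)},\dots,Y_{(\kappa)}$.

Only $\kappa$ deletions matter, and each replaces one of the $k$ values by another value in $[0,1]$. An order statistic then stays between its two former neighbours, counting 0 and 1 as extreme neighbours. It therefore moves by at most $G$. The check loss is 1-Lipschitz, so $I\le\kappa G$.

Given all the covariates, these $\kappa$ responses are independent and satisfy (A1). If $G>s$, then one of the at most $2/s$ intervals $(is/2,(i+1)s/2)\subset[0,1]$ contains none of them. Thus

$$\mathbb P(G>s)\le\frac2s\exp\big(-c_0\kappa(s/2)^\beta\big).$$

Put $\Gamma=c_0\kappa(G/2)^\beta$. Since $c_0\le1$, this gives $\mathbb P(\Gamma>u)\le ne^{-u}$ for $u\ge1$. Hence $\|\Gamma\|_p\le C(p+\log n)$, and

$$\|I\|_p\le2\kappa\,(c_0\kappa)^{-1/\beta}\|\Gamma\|_p^{1/\beta}\le Ck^{1-1/\beta}(p+\log n)^{1/\beta}.\qquad\square$$

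**Proof of Lemma 5.3.** The estimate depends only on $u=\theta/h$, and $\|u\|\le1/h_n$. By Lemma 2.1(iii), every $u\in\mathcal H$ gives a loss satisfying (H1) with $L=2$.

Fix $x_1,\dots,x_{2n}$ in the unit ball and start from $u'=0$. As long as $|\langle u-u',x_l\rangle|>\gamma$ for some $l$, add $\gamma\operatorname{sign}(\langle u-u',x_l\rangle)\,x_l$ to $u'$. Each step lowers $\|u-u'\|^2$ by at least $\gamma^2$, so there are at most $s$ steps. The final $u'$ is $\gamma$ times a sum of at most $s$ of the $4n$ vectors $\pm x_l$, with repetitions allowed. It has at most $\binom{4n+s}s$ possible values.

On the given points, replacing $u$ by $u'$ multiplies each kernel value by a factor in $[e^{-2\gamma},e^{2\gamma}]$. The normalized weights therefore change by at most $1-e^{-4\gamma}\le4\gamma$ in total variation. The estimate changes by at most $4\gamma$ in norm, and the loss by at most $8\gamma$. □
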